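# A Short Proof of the Policy-Regret Bound for Markov Games with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\tilde{\mathcal O}(\sqrt T)$ policy-regret bound of Nguyen-Tang & Arora (2025) for their algorithm BOVL, with its original tuning. The proof has two lemmas. One controls all batches by a single application of the Eluder condition to a subsequence. The other gives both optimism and in-sample accuracy from Markov's inequality.

The published hypotheses need a correction. Taken to the letter, they admit only trivial instances, for which we also prove the bound. Under the customary normalization of the Eluder condition, the published statement is false. We prove the full bound when the hypotheses cover every candidate opponent and every step, and we show by counterexamples that none of these changes can be omitted.

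## 1. Introduction

An opponent in a Markov game may react to the policies the learner has played. Policy regret (Arora et al., 2012) accounts for this by evaluating each alternative policy against the reaction it would have provoked. Nguyen-Tang & Arora (2024) bounded it in tabular games. Nguyen-Tang & Arora (2025), henceforth NA25, treat general function classes with a batched optimistic algorithm, BOVL. Their main theorem states the bound
$$\mathcal O\big(\bar V(H+m)\sqrt{d_E\gamma T\log^3T}\big).$$
Here $\bar V$ is the scale of the values, $H$ the horizon, $m$ the opponent's memory, $d_E$ an Eluder coefficient and $\gamma$ a covering complexity.

The main difficulty is that a model chosen at the start of a batch may fit that batch badly. NA25 sort such batches into dyadic scales and count each scale, once for value functions and once for opponents. They also use Freedman's inequality, a variance bound and two imported likelihood theorems. This leads us to ask:

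**Can BOVL be analyzed with one elementary argument that serves both function classes?**

We show that it can. Specifically,

- We prove the bound from two short lemmas (Sections 5.3 and 5.4). The only results we quote are Hoeffding's lemma and the Azuma–Hoeffding inequality. The cost of batching also drops by a factor of $\log T$.
- We identify a gap in the original proof and correct the hypotheses (Section 5.2). Undoing any one correction allows linear regret (Appendix A). The corrected hypotheses cover the linear and tabular settings (Appendix B).

| | NA25 | This work |
|---|---|---|
| Batches | Dyadic counting for each class (Lemmas F.1–F.4) | One truncation (Lemma 1) |
| Concentration | Lemmas B.2–B.3, C.1–C.2, D.1–D.4, E.1 | Lemma 2 |
| Cost of $K$ batches | $\bar VHd_E(T/K)\log^2T$ | $\bar VHd_E(T/K)\log T$ |

*Table 1.* The two analyses of BOVL.

### 1.1. Technical Contribution

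In the analysis, we cut each batch as soon as its accumulated squared error exceeds the confidence radius. The episodes that remain satisfy the premise of the Eluder condition. The resulting inequality bounds their errors. It also bounds the number of cuts, because each cut uses up a full radius. No separation into scales is needed.

The closest earlier work is Xiong et al. (2023), who introduced the $\ell_2$-type Eluder condition and the division into good and bad batches. Our cut is modeled on the switching rule of their adaptive algorithm. Arora (2026) likewise ends epochs by a statistical test, for policy regret in partially observable games. Those tests are executed by the algorithm, whereas ours exists only in the proof and so applies to a fixed schedule. Osband & Van Roy (2014) prove a bound of the same shape as Lemma 1 for the combinatorial Eluder dimension. He & Zhou (2026) analyze fixed batches under coverability.

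The other ingredients are known, and we prove them in the form we need. The exponential-moment argument follows Russo & Van Roy (2013) for squared loss, and Zhang (2006) and Liu et al. (2022) for likelihoods. The use of completeness follows Jin et al. (2021), and the telescoping identity follows Jiang et al. (2017).

## 2. Problem Setup and Preliminaries

**Interaction Protocol.** An episode starts at a fixed state $s_1$ and lasts $H$ steps. At step $h$, the learner and the adversary independently draw $a_h\in\mathscr A$ and $b_h\in\mathscr B$ from Markov policies. Write $x_h=(s_h,a_h,b_h)$. The learner observes $b_h$, the reward $r_h(x_h)\ge0$ and the next state, whose law depends only on $h$ and $x_h$.

**Policies and Value Functions.** The learner uses policies from a class $\Pi$ equipped with a distance $\|\pi-\pi'\|$. The value and action-value functions of a policy pair $(\pi,\nu)$ are $V_h^{\pi,\nu}$ and $Q_h^{\pi,\nu}$. All values lie in $[0,\bar V]$, where $\bar V\ge1$.

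**Adaptive Adversaries.** The adversary's policy is a fixed function of the learner's last $m\ge1$ policies, including the current one. Let $\mu^*(\pi)$ be its response to $m$ copies of $\pi$. Put
$$Q^\pi=Q^{\pi,\mu^*(\pi)},\qquad J(\pi)=V_1^{\pi,\mu^*(\pi)}(s_1),\qquad J^*=\sup_{\pi\in\Pi}J(\pi).$$

**Policy Regret.** For each $\pi\in\Pi$, take the total value of the first $n$ episodes had the learner always played $\pi$, with the adversary reacting accordingly. The policy regret $\mathrm{PR}(n)$ is the supremum of these totals minus the total value of the $n$ policy pairs actually played.

**Additional Notation.** We fix $T\ge2$ and set $\ell=\log(1+T)$. Distributions on $\mathscr B$ are densities with respect to a common measure, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. As in NA25, we assume that the quantities considered are measurable and that the planning maximum is attained.

## 3. Problems with Large State-Action Spaces

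The learner is given two product classes, $\mathcal F=\prod_h\mathcal F_h$ and $\Psi=\prod_h\Psi_h$. Each $f_h\in\mathcal F_h$ maps $x=(s,a,b)$ into $[0,\bar V]$. Each $\mu_h\in\Psi_h$ specifies densities $\mu_h(\cdot|s,\pi)$. A *candidate* is a triple $\theta=(f,\pi,\mu)\in\mathcal F\times\Pi\times\Psi$.

### 3.1. Value Function Approximation

A candidate has a state value, a Bellman backup and a Bellman error:
$$\begin{aligned}
v_h^\theta(s)&=\mathbb E_{a\sim\pi_h(\cdot|s),\,b\sim\mu_h(\cdot|s,\pi)}\,f_h(s,a,b),\qquad v^\theta_{H+1}=0,\\
g_h^\theta(x)&=r_h(x)+\mathbb E\big[v_{h+1}^\theta(s_{h+1})\mid x_h=x\big],\\
\mathcal E_h^\theta&=f_h-g_h^\theta .
\end{aligned}$$

**Assumption 3.1** (Completeness). *For all $\theta$ and $h$, we have $g_h^\theta\in\mathcal F_h$.*

**Assumption 3.2** (Lipschitzness). *For all $f,\mu,\pi,\pi'$ and $h\ge2$,*
$$\big\|v_h^{(f,\pi,\mu)}-v_h^{(f,\pi',\mu)}\big\|_\infty\le\Lambda\|\pi-\pi'\|.$$

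For $\mu=\mu^*$, the two Lipschitz assumptions of NA25 give this with $\Lambda=\mathrm{Lip}_Q(1+\mathrm{Lip}_{\rm Adv})$, by the triangle inequality.

Let $N_{\mathcal F}$ and $N_\Pi$ be the sizes of smallest $1/T$-nets contained in $(\mathcal F,\max_h\|\cdot\|_\infty)$ and in $\Pi$.

### 3.2. Opponent Function Approximation

**Assumption 3.3** (Realizability). *$\mu^*\in\Psi$.*

The response error of a model $\mu$ is
$$\mathcal D_h^\mu(s,\pi)=\mathrm{TV}\big(\mu_h(\cdot|s,\pi),\mu_h^*(\cdot|s,\pi)\big),$$
where $s=s_1$ if $h=1$.

A *bracket* is a set $\{\mu_h\in\Psi_h:l\le\mu_h\le u\}$ with $\|u(\cdot|s,\pi)-l(\cdot|s,\pi)\|_1\le1/T$ for all $(s,\pi)$. Let $N_\Psi$ be the least number such that every $\Psi_h$ is covered by that many nonempty brackets.

## 4. Algorithmic Framework

Superscripts $i,t$ index the episodes whose data are recorded. Define the squared loss and the negative log-likelihood by
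$$\mathcal L_h^t(q,\theta)=\sum_{i\le t}\big(q(x_h^i)-r_h(x_h^i)-v_{h+1}^\theta(s_{h+1}^i)\big)^2,\qquad
\mathcal M_h^t(\mu)=-\sum_{i\le t}\log\mu_h(b_h^i|s_h^i,\pi^i).$$
The confidence set $\Theta^t$ consists of the candidates $\theta=(f,\pi,\mu)$ such that, for every $h$,
$$\mathcal L_h^t(f_h,\theta)\le\inf_{q\in\mathcal F_h}\mathcal L_h^t(q,\theta)+\alpha,\qquad
\mathcal M_h^t(\mu)\le\inf_{\mu'\in\Psi}\mathcal M_h^t(\mu')+\beta. \tag{1}$$
The radii are those of NA25, with any absolute constant $c\ge20$:
$$\alpha=c\Big(\bar V^2\log\frac{2N_{\mathcal F}N_\Pi TH}{\delta}+\bar V\Lambda\Big),\qquad
\beta=c\log\frac{N_\Psi TH}{\delta},\qquad \gamma=\frac{\alpha}{\bar V^2}\vee\beta .$$

> **Algorithm 1: BOVL (NA25).** Given an integer $K\in[1,T]$, split $[T]$ into the batch $\{1\}$ followed by batches of length $L=\lfloor T/K\rfloor$, the last possibly shorter. For each batch $\{t+1,\dots,t'\}$:
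>
> 1. Choose $\theta=(f,\pi,\mu)\in\Theta^t$ maximizing $v_1^\theta(s_1)$.
> 2. Play $\pi$ for $m-1$ warm-up episodes and discard their data.
> 3. For $i=t+1,\dots,t'$, set $\theta^i=(f^i,\pi^i,\mu^i)=\theta$, play $\pi$ and record the episode.

Since $L\ge T/(2K)$, there are at most $3K$ batches. Let $\mathbb E_i$ denote expectation given the recorded episodes before $i$. These determine $\theta^i$. Because of the warm-up, episode $i$ is then generated by $(\pi^i,\mu^*(\pi^i))$.

**Remark 1.** The pseudocode in NA25 runs the warm-up with the outgoing policy. Their description and proof require the incoming one, and we follow these.

## 5. Theoretical Guarantees

### 5.1. $\ell_2$-type Eluder Conditions

**Definition 1** (after Xiong et al., 2023). *A class $\mathcal G$ of $[0,1]$-valued functions has Eluder coefficient at most $d$ if, for all $n\ge1$, $\lambda\ge1$, functions $e_1,\dots,e_n\in\mathcal G$ and points $y_1,\dots,y_n$,*
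$$\max_{t\le n}\sum_{i<t}e_t(y_i)^2\le\lambda\quad\Longrightarrow\quad\sum_{t\le n}e_t(y_t)^2\le d\lambda\log(1+n).$$

Let $d_E\ge1$ satisfy the following two conditions.

**Condition 1.** *For every $h$, the class $\{|\mathcal E_h^\theta|/\bar V\}_\theta$ has coefficient at most $d_E$.*

**Condition 2.** *For every $h$, the class $\{\mathcal D_h^\mu\}_{\mu\in\Psi}$ has coefficient at most $d_E$.*

The premise of Condition 1 in NA25 is printed with $x_h^t$. Their proof uses $x_h^i$, as we do.

### 5.2. Main Result

**Theorem 1.** *Let $\delta\in(0,1)$, and suppose Assumptions 3.1–3.3 and Conditions 1–2 hold. With probability at least $1-\delta$, for every $n$ up to the length of the run, warm-ups included,*
$$\mathrm{PR}(n)\le\bar V\Big(3mK+8H\sqrt{d_E\gamma T\ell}+4Hd_E\,\ell\,\frac TK\Big). \tag{2}$$
*In particular, the choice $K\asymp\sqrt{Td_E\log^3T/\gamma}$ of NA25 gives*
$$\mathrm{PR}(T)=\mathcal O\big(\bar V(H+m)\sqrt{d_E\gamma T\log T}\big).$$

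This implies the bound stated in NA25. The hypotheses differ from the printed ones in two respects.

**The range of $\lambda$.** NA25 impose the Eluder implications for every $\lambda>0$. Xiong et al. (2023) require $\lambda$ to be at least the squared range, as in Definition 1.

With every $\lambda>0$ allowed, the printed theorem is true but trivial. Taking $n=1$ and $\lambda\downarrow0$ shows that every Bellman error under $\mu^*$ vanishes, and so does every $\mathcal D_1^\mu$. Hence $\mathcal F$ has a single element, which equals $Q^\pi$ for all $\pi$, and $v_1^\theta(s_1)=J(\pi)$ for all $\theta$. No policy is ever excluded by (1), so BOVL always plays an optimal one. Its regret is at most the warm-up cost $3mK\bar V$, which is within the stated bound (see Step 4 below). From now on we read their conditions as in Definition 1.

**The quantifiers.** NA25 impose completeness, Lipschitzness of the response and Condition 1 only for $\mu=\mu^*$. They impose Condition 2 only for $h=1$. Step 3 of their Appendix A then uses that $f^t$ has small excess squared loss under $\mu^*$. However, the confidence set guarantees this only under the optimistic model $\mu^t$.

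That step is valid when $\Psi_h=\{\mu_h^*\}$ for all $h\ge2$, and in this case their hypotheses imply ours. In general, no proof can close the gap.

**Proposition 1.** *Weaken the hypotheses of Theorem 1 in any one of the following ways:*

- *(a) impose Condition 2 only for $h=1$;*
- *(b) impose Assumption 3.1 only for $\mu=\mu^*$;*
- *(c) impose Condition 1 only for $\mu=\mu^*$;*
- *(d) impose Assumption 3.2 only for $\mu=\mu^*$.*

*Then for all $\delta$ and $2\le K\le T$ there is an instance with $H=2$, $m=\bar V=1$, $d_E=\mathcal O(1)$ and $\gamma=\mathcal O(\log(T/\delta))$ on which BOVL has $\mathrm{PR}(T)\ge T/28$ with probability at least $3/4$. The instance satisfies both the weakened hypotheses and those of NA25.*

The proof is in Appendix A. It is not needed for Theorem 1.

### 5.3. Two Lemmas

We may assume $\bar V=1$. Indeed, dividing the rewards, $\mathcal F$ and $\Lambda$ by $\bar V$, and $\alpha$ by $\bar V^2$, changes neither the algorithm nor $\gamma$. A $1/T$-net of $\mathcal F$ remains one. By completeness, $|\mathcal E_h^\theta|\le1$.

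**Lemma 1** (Batches). *Let $\mathcal G$ have coefficient at most $d$, and let $\lambda\ge1$. Split $[T]$ into consecutive batches of length at most $L$. Let $e_1,\dots,e_T\in\mathcal G$ satisfy $e_i=e_t$ whenever $i$ and $t$ share a batch. Suppose that, for every $t$, the sum of $e_t(y_i)^2$ over all $i$ in earlier batches is at most $\lambda$. Then*
$$\sum_{t\le T}e_t(y_t)\le\sqrt{2d\lambda T\ell}+2dL\ell .$$

*Proof.* Keep the index $t$ if the sum of $e_i(y_i)^2$ over the indices $i<t$ of its own batch is at most $\lambda$. The kept indices form an initial segment of each batch. Since $e_i=e_t$ within a batch, every kept $t$ satisfies $\sum_{i<t}e_t(y_i)^2\le2\lambda$. Definition 1, applied to the kept subsequence, gives
$$\sum_{t\text{ kept}}e_t(y_t)^2\le2d\lambda\ell. \tag{3}$$
By Cauchy–Schwarz, the kept indices contribute at most $\sqrt{2d\lambda T\ell}$ to $\sum_te_t(y_t)$.

If a batch has a discarded index, its kept part contributes more than $\lambda$ to (3). So there are at most $2d\ell$ such batches, and the discarded indices contribute at most $2dL\ell$. $\square$

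**Lemma 2** (Excess loss controls error). *With probability at least $1-3\delta/4$, for all $t\le T$, all $h$ and all $\theta=(f,\pi,\mu)$,*
$$\tfrac12\sum_{i\le t}\mathcal E_h^\theta(x_h^i)^2\le\mathcal L_h^t(f_h,\theta)-\mathcal L_h^t(g_h^\theta,\theta)+\alpha+\beta\,\mathbf 1\{\mu\ne\mu^*\}, \tag{4}$$
$$\sum_{i\le t}\mathcal D_h^\mu(s_h^i,\pi^i)^2\le\mathcal M_h^t(\mu)-\mathcal M_h^t(\mu^*)+\beta. \tag{5}$$

*Proof.* If an adapted sequence satisfies $\mathbb E_i\exp(X_i)\le1$, then $\mathbb E\exp(\sum_{i\le t}X_i)\le1$. Given $N$ such sequences, Markov's inequality and a union bound show that, with probability at least $1-\delta/(4H)$, all of them satisfy
$$\sum_{i\le t}X_i\le\log(4NTH/\delta)\qquad\text{for all }t\le T. \tag{6}$$
We use (6) three times for each $h$.

*Squared loss.* Fix $\theta$, and put
$$e_i=\mathcal E_h^\theta(x_h^i),\qquad \xi_i=r_h(x_h^i)+v_{h+1}^\theta(s_{h+1}^i)-g_h^\theta(x_h^i),\qquad X_i=2e_i\xi_i-\tfrac12e_i^2 .$$
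Episode $i$ adds $(e_i-\xi_i)^2-\xi_i^2=\frac12e_i^2-X_i$ to the loss difference in (4). So we must show that $\sum_{i\le t}X_i\le\alpha+\beta\mathbf 1\{\mu\ne\mu^*\}$. This is clear for $h=H$, where $\xi_i=0$, so let $h<H$.

Given the past and $x_h^i$, the variable $\xi_i$ has mean zero and lies in an interval of length one. For such a variable, Hoeffding's lemma states that $\mathbb E\exp(\eta\xi_i)\le\exp(\eta^2/8)$ for all real $\eta$. Taking $\eta=2e_i$ gives $\mathbb E_i\exp(X_i)\le1$.

Apply (6) to the candidates formed from the nets of $\mathcal F$ and $\Pi$ and one model for each bracket of $\Psi_{h+1}$. Round an arbitrary $\theta$ to one of these, replacing $\pi$, then $\mu$, then $f$. This changes $v_{h+1}^\theta$ by at most $\epsilon=(\Lambda+2)/T$. Hence it changes $e_i,\xi_i\in[-1,1]$ by at most $2\epsilon$ each, and $X_i$ by at most $10\epsilon$. For every $\theta$, therefore,
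$$\sum_{i\le t}X_i\le\log\frac{4N_{\mathcal F}N_\Pi N_\Psi TH}{\delta}+10(\Lambda+2)\le\alpha+\beta .$$
Applying (6) again with $\mu=\mu^*$ held fixed removes the factor $N_\Psi$ and gives the bound $\alpha$.

*Likelihood.* For a conditional density $p$, put
$$Y_i(p)=\mathrm{TV}(p,\mu_h^*)^2+\log\frac{p(b_h^i)}{\mu_h^*(b_h^i)},$$
with both densities taken at $(s_h^i,\pi^i)$. Then (5) says that $\sum_{i\le t}Y_i(\mu_h)\le\beta$. For densities $p$ and $q$, Cauchy–Schwarz gives Le Cam's inequality
$$\int\sqrt{pq}\le\Big(\int p\wedge q\int p\vee q\Big)^{1/2}=\sqrt{1-\mathrm{TV}(p,q)^2}\le\exp\big(-\tfrac12\mathrm{TV}(p,q)^2\big).$$
Since $b_h^i$ is drawn from $\mu_h^*$, it follows that $\mathbb E_i\exp(Y_i(p)/2)\le1$.

Apply (6) to $Y_i(p)/2$, where $p=u/\|u\|_1$ ranges over the normalized upper ends of the brackets of $\Psi_h$. If $\mu_h$ lies in the bracket of $p$, then $\mu_h\le u\le(1+1/T)p$. Thus $\log\mu_h\le\log p+1/T$ and $\mathrm{TV}(\mu_h,p)=\int(\mu_h-p)_+\le1/T$. It follows that $Y_i(\mu_h)\le Y_i(p)+3/T$, and so
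$$\sum_{i\le t}Y_i(\mu_h)\le2\log(4N_\Psi TH/\delta)+3\le\beta .\qquad\square$$

### 5.4. Proof of the Main Theorem

We work on the event of Lemma 2.

**Step 1: Optimism.** Fix $\pi\in\Pi$. Completeness and backward induction give $Q^\pi\in\mathcal F$. Let $f$ be $Q^\pi$ with its $h$-th component replaced by an arbitrary $q\in\mathcal F_h$. The candidate $(f,\pi,\mu^*)$ has backup $Q_h^\pi$ at step $h$, and it has the same regression targets there as $(Q^\pi,\pi,\mu^*)$.

The left sides of (4) and (5) are nonnegative. So (4) for these candidates, and (5) for all $\mu$, show that $(Q^\pi,\pi,\mu^*)$ satisfies (1) for every $t$. As $\pi$ was arbitrary,
$$v_1^{\theta^t}(s_1)\ge J^*\qquad\text{for all }t. \tag{7}$$

**Step 2: Error Decomposition.** For any candidate $\theta$ and any trajectory,
$$v_1^\theta(s_1)-\sum_hr_h(x_h)=\sum_h\big[v_h^\theta(s_h)-f_h(x_h)\big]+\sum_h\big[f_h(x_h)-r_h(x_h)-v_{h+1}^\theta(s_{h+1})\big].$$
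Let the trajectory be generated by $(\pi,\mu^*(\pi))$. Given $s_h$, the first bracket has mean at most $\mathcal D_h^\mu(s_h,\pi)$, since $0\le f_h\le1$. Given $x_h$, the second has mean $\mathcal E_h^\theta(x_h)$. With (7), this yields
$$J^*-J(\pi^t)\le\mathbb E_tG_t,\qquad\text{where }G_t=\sum_h\Big(|\mathcal E_h^{\theta^t}(x_h^t)|+\mathcal D_h^{\mu^t}(s_h^t,\pi^t)\Big). \tag{8}$$
The $G_t$ are adapted and lie in $[0,2H]$. For such a sequence, the Azuma–Hoeffding inequality states that, with probability at least $1-\delta/4$,
$$\sum_{t\le T}(\mathbb E_tG_t-G_t)\le H\sqrt{2T\log(4/\delta)}\le H\sqrt{\gamma T}. \tag{9}$$

**Step 3: Summing the Errors.** Let $\theta\in\Theta^t$. Since $g_h^\theta\in\mathcal F_h$ and $\mu^*\in\Psi$, the loss differences in (4) and (5) are at most $\alpha$ and $\beta$, respectively. Hence
$$\sum_{i\le t}\mathcal E_h^\theta(x_h^i)^2\le6\gamma,\qquad\sum_{i\le t}\mathcal D_h^\mu(s_h^i,\pi^i)^2\le2\gamma .$$
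So Lemma 1 applies with $\lambda=6\gamma$ to each of the $2H$ terms of $G_t$, and
$$\sum_{t\le T}G_t\le2H\Big(\sqrt{12d_E\gamma T\ell}+2d_E\,\ell\,\frac TK\Big). \tag{10}$$

**Step 4: The Final Bound.** There are at most $3mK$ warm-up episodes, and each costs at most one. Every recorded episode follows a warm-up, so in episode $t$ the learner has value $J(\pi^t)$ and any comparator has value at most $J^*$. For every $n$, therefore,
$$\mathrm{PR}(n)\le3mK+\sum_{t\le T}\big(J^*-J(\pi^t)\big).$$
Substituting (8)–(10) proves (2).

Now let $K\asymp\sqrt{Td_E\log^3T/\gamma}$. Since $\gamma\ge\log T$, both $K$ and $d_E\ell T/K$ are $\mathcal O(\sqrt{d_E\gamma T\log T})$, which gives the second claim. If the prescribed $K$ falls outside $[1,T]$, then $d_E\gamma\log T\gtrsim T$, and the claim follows from $\mathrm{PR}(T)\le T$. $\blacksquare$

## 6. Conclusion and Discussion

The guarantee for BOVL rests on two facts. Excess loss controls squared error, and few batches can exhaust their error budget. The second fact is deterministic and does not involve the loss, so value fitting and opponent modeling share one proof.

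One question remains. Part (a) of Proposition 1 applies to every learner, but parts (b)–(d) use the particular confidence sets of BOVL. We do not know whether another algorithm attains the same bound with Condition 2 at every step and the other hypotheses only at $\mu^*$.

## A. Proof of Proposition 1

All four instances have $H=2$, $m=\bar V=1$, $\mathscr B=\{0,\frac12,1\}$, $r_1=0$ and $r_2(s,a,b)=b$. The class $\Psi_1$ is a singleton and $\mathcal F_2=\{r_2\}$, so $\mathcal D_1^\mu=0$ and $\mathcal E_2^\theta=0$. The transitions and the members of $\mathcal F_1$ depend only on the learner's action. The policy $\pi_a$ always plays $a$.

Both players' policies carry the distance $\max_{h,s}\|\cdot\|_1$, so we may take $\mathrm{Lip}_Q=1$. Distinct deterministic policies are at distance 2, so on them every response model is 1-Lipschitz. We take $\mathrm{Lip}_{\rm Adv}=1$ and $\Lambda=2$ throughout.

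A class of $N$ functions has Eluder coefficient at most $3N$. Indeed, the premise at the last use of a function shows that this function contributes at most $\lambda+1\le3\lambda\log2$ in total.

**(a) Condition 2 only at the first step.** This is a hidden-policy construction in the spirit of Nguyen-Tang & Arora (2024, Theorem 3). Take one state and $\Pi=\{\pi_1,\dots,\pi_{4T}\}$. The $k$-th model in $\Psi_2$ plays 1 against $\pi_k$ and 0 against every other policy. Let $\mathcal F_1$ consist of the constants 0 and 1. Completeness holds for every model, and $|\mathcal E_1^\theta|$ is one of two functions.

Draw the true $k$ uniformly. Against the adversary that always plays 0 at step 2, any learner tries at most $T$ policies. With probability at least $3/4$, these do not include $\pi_k$. The run against model $k$ is then identical, and $\mathrm{PR}(T)=T$. By averaging, the same conclusion holds for some fixed $k$.

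**Common setup for (b)–(d).** Action 0 leads to a state $u_0$. At step 2, the true adversary plays $\frac12$ at $u_0$ and 0 elsewhere, whatever the policy. In each instance $\pi_0$ is optimal, and every other policy loses $\frac12$ per episode.

Let $\Psi=\{\mu^*,\mu'\}$, where $\mu'$ differs from $\mu^*$ only by playing 1 at step 2 on a set $Z$ of state–policy pairs. Condition 2 holds at both steps because there are only two models. Until a pair in $Z$ occurs, $\mu'$ has likelihood one and passes the second test in (1).

**(b) Completeness only at $\mu^*$.** Let $\Pi=\{\pi_0,\pi_1\}$, and let action 1 lead to a state $u_1$. Take $Z=\{(u_0,\pi_1)\}$; this pair never occurs. Let $\mathcal F_1$ consist of $q=(\frac12,0)$ and $q'=(\frac34,1)$, listed by action. The backup under $\mu^*$ is always $q$, and all error classes have constant size.

Suppose $\pi_a$ has been played $n_a$ times. Under $(\pi_1,\mu')$ the regression targets are $(1,0)$. So $q$ has loss $n_0/4$ and $q'$ has loss $n_0/16+n_1$. If $n_0\ge6n_1$ at the start of a batch, then $q'$ is a minimizer and $\pi_1$ has optimistic value 1. The optimistic value of $\pi_0$ is at most $\frac34$, so BOVL plays $\pi_1$.

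Hence $n_0\le6n_1+L$ at all times. At the end, $\mathrm{PR}(T)=n_1/2\ge(T-L)/14\ge T/28$.

**(c) Condition 1 only at $\mu^*$.** Let $\Pi=\{\pi_0,\dots,\pi_T\}$, and let action $a$ lead to $u_a$. Take $Z=\{(u_j,\pi_k):j,k\in[T],\ j\ne k\}$; these pairs never occur. Each member of $\mathcal F_1$ equals $\frac12$ at action 0. On $[T]$ it equals $0$, $1$, or $\mathbf 1_{[T]\setminus\{k\}}$ for some $k$. Completeness holds for both models.

The nonzero errors under $\mu^*$ are $\mathbf 1_{[T]}$ and the functions $\mathbf 1_{[T]\setminus\{k\}}$. In a sequence satisfying the premise of Definition 1, consider the indices with $e_t(y_t)=1$. The function at the last such index equals 1 on $[T]\setminus\{k\}$ for some $k$. So at most $\lambda+1$ of these indices have $y_t\ne k$. The premise at the last one with $y_t=k$ shows that at most $\lambda+1$ have $y_t=k$. The coefficient under $\mu^*$ is therefore at most 6.

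At the start of every batch, some $\pi_k$ with $k\in[T]$ is untried. Under $(\pi_k,\mu')$, the function equal to 1 on $[T]$ has zero loss and value 1. The optimistic value of $\pi_0$ is $\frac12$. So BOVL never plays $\pi_0$, and $\mathrm{PR}(T)=T/2$.

**(d) Lipschitzness only at $\mu^*$.** Let action 1 lead to a uniform state in a set $U$ of $4T^2$ states other than $u_0$. Besides $\pi_0$, include a policy $\pi_S$ for every $S\subset U$ with $|S|\le T$. These all play action 1 at step 1. At step 2 they play action 1 with distinct probabilities in $[0,1/(2T)]$, so $N_\Pi\le2$.

Take $Z=\{(s,\pi_S):s\in S\}$ and $\mathcal F_1=\{(\frac12,z):z\in[0,1]\}$. Completeness holds for both models. Condition 1 holds by Lemma B.1 with $k=1$. The true response is constant, hence Lipschitz.

An episode produces a pair in $Z$ with conditional probability at most $T/|U|$. So with probability at least $3/4$, none of the $T$ episodes does. On this event, let $S$ be the set of states in $U$ visited before a given batch. Under $(\pi_S,\mu')$, the function $(\frac12,1)$ has zero loss and value 1. Again BOVL never plays $\pi_0$, and $\mathrm{PR}(T)=T/2$.

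In all four instances, $N_{\mathcal F}$, $N_\Pi$ and $N_\Psi$ are $\mathcal O(T)$. Hence $\gamma=\mathcal O(\log(T/\delta))$. $\square$

## B. Linear and Tabular Problems

The next lemma is the elliptical potential argument (Abbasi-Yadkori et al., 2011), carried out in a barycentric basis (Awerbuch & Kleinberg, 2004).

**Lemma B.1.** *Fix a feature map $w$ into $\mathbb R^k$. Any class of $[0,1]$-valued functions of the form $y\mapsto\|Mw(y)\|_1$, with $M$ linear, has Eluder coefficient at most $6k$.*

*Proof.* Take a sequence satisfying the premise of Definition 1. Write $e_t=\|M_tw(\cdot)\|_1$ and $w_t=w(y_t)$. Composing $M_t$ with the signs of $M_tw_t$ gives a linear functional $z_t$ with $|z_t^\top w_i|\le e_t(y_i)$ for all $i$, and with equality at $i=t$.

Restrict to the span of the $w_t$, so that we may assume $1\le k\le n$. Choose among them a basis of maximal volume. In this basis every $w_t$ has coordinates in $[-1,1]$, by Cramer's rule. So does every $z_t$ in the dual basis, since $e_t\le1$.

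Put $A_t=I/k+\sum_{i\le t}w_iw_i^\top$. Then $z_t^\top A_tz_t\le\lambda+2\le3\lambda$, and Cauchy–Schwarz gives
$$e_t(y_t)^2\le3\lambda\,w_t^\top A_t^{-1}w_t=3\lambda\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le3\lambda\log\frac{\det A_t}{\det A_{t-1}} .$$
Sum over $t$ and use $\det A_n/\det A_0\le(\operatorname{tr}A_n)^k\le(1+nk)^k\le(1+n)^{2k}$. $\square$

Consider a linear Markov game with features in $\mathbb R^{d_{\rm in}}$ and rewards in $[0,\bar V/H]$. Every backup is linear in the features, whichever opponent model is used. So Assumption 3.1 holds when $\mathcal F_h$ consists of the linear functions with values in $[0,(H-h+1)\bar V/H]$.

For linear responses $\mu_h(\cdot|s,\pi)=\Phi w_{hs}^\pi$ with $w^\pi_{hs}\in\mathbb R^{d_{\rm adv}}$, we have $\mathcal D_h^\mu=\frac12\|(\Phi-\Phi^*)w_{hs}^\pi\|_1$ at every step. Lemma B.1 now gives Conditions 1 and 2 with $d_E=6(d_{\rm in}\vee d_{\rm adv})$.

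For Assumption 3.2, use the distance $\max_h\sup_s\|\cdot\|_1$. The learner already knows $\mathrm{Lip}_{\rm Adv}$, since it enters $\alpha$. It can therefore restrict each $\Psi_h$ to the models with that Lipschitz constant. This retains $\mu^*$ and increases neither $d_E$ nor $N_\Psi$. Tabular games with deterministic policies and consistent adversaries are the case of one-hot features, and there every model is already 1-Lipschitz.
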